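# Clipped Self-Play between Large Teams: The Price of the Upper Clip

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipped policy optimization is used to train large competing teams, but its mean-field theory concerns only the gradient at the old policy, where the clip is inactive. We ask what the clipped update itself becomes as the teams grow, and whether self-play with it converges. With a shared actor and a shared advantage, exact maximization of the objective with clip range $[1-\epsilon^-,1+\epsilon^+]$ becomes *truncation selection*: the best fraction $\tau=\epsilon^-/(\epsilon^-+\epsilon^+)$ of the population grows and the rest shrinks. In zero-sum matrix games with $n$ actions and payoffs in $[-1,1]$, the long-run average exploitability of the limiting dynamics is at most $4n\tau$, and the constant $4$ is optimal. The worst case tends to zero if and only if $n\tau\to0$. The usual symmetric clip already cycles in rock–paper–scissors. Without the upper clip, and with stage-dependent lower clips and exploration, the last iterate approaches equilibrium in every smooth concave–convex team game with independent dynamics. The number of episodes needed does not grow with the team sizes.

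## 1 Introduction

Zero-sum mean-field team games model two large populations that cooperate internally and compete with each other (Guan et al., 2024). Jeloka, Guan and Tsiotras (2025) proposed MF-MAPPO to learn in these games from finite-population simulators. Each team has one actor, trained on the clipped objective of PPO (Schulman et al., 2017), and one critic that sees only the population distributions. They study the large-population limit of the policy gradient and test convergence experimentally on rock–paper–scissors (RPS).

However, the algorithm does not take one gradient step per batch. It optimizes the clipped objective for several epochs. Because the critic ignores individual states, **all agents of a team receive the same advantage**. In a large team, every action is therefore rewarded in each good episode and penalized in each bad one. These contributions nearly cancel inside the clip range, but not outside it. This leads to our question: *what is the mean-field limit of the clipped update, and which clip ranges make it converge?*

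> **Contributions.** (i) We identify the limit. In a large team the clip acts as a hard constraint (Theorem 1), and training follows a rank-based differential inclusion (Theorem 2).
>
> (ii) Our main result gives the price of the upper clip. Long-run average exploitability in matrix games is at most $4n\tau$. When $\log n/n^2\ll\tau\ll1/n$, a cyclic game has exploitability at least $(4-o(1))n\tau$ at all times, from an open set of initial policies (Theorem 3).
>
> (iii) We prove last-iterate convergence of one-sided clipping in multi-stage concave–convex games, without regularization, optimism or iterate averaging (Theorem 4 and Corollary 2).

**Table 1: Comparison with related work.**

| Work | Setting | Object analyzed | Guarantee |
|---|---|---|---|
| Jeloka et al. (2025) | two teams | policy gradient | large-population limit |
| Huang et al. (2024); Jin et al. (2024); Doering et al. (2026) | one agent | clipped objective | optimality or stationarity |
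| Sun et al. (2023) | one team | bounded ratios | improvement bound |
| Cen et al. (2023) | two players | regularized optimistic update | last iterate |
| This paper | two teams | clipped objective | sharp exploitability; last iterate |

**Related Work.** Clipping does not bound probability ratios in general (Wang et al., 2019). Ma et al. (2026, Appendix C.3) note that opposite advantages attached to one ratio leave a residual penalty, which is the effect behind Theorem 1. Asymmetric clipping is used to control entropy in language models (Yu et al., 2025; Park et al., 2025). Truncation selection appears in evolutionary game theory (Ficici et al., 2005; Morsky and Bauch, 2016), and cycling is well known for regularized learning in zero-sum games (Mertikopoulos et al., 2018).

At $\tau=0$, our limit is conservative policy iteration (Kakade and Langford, 2002) in self-play. In matrix games this is the best-response dynamics, whose convergence is classical (Harris, 1998; Hofbauer and Sorin, 2006). Our Lyapunov function comes from that literature; see also Hofbauer and Sandholm (2009) and Liu et al. (2025). Those arguments do not handle an upper clip, or a payoff that is nonconcave in the policy, as it is in multi-stage games. We know of no earlier sharp exploitability bound for clipped self-play.

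## 2 Problem Formulation and Clipped Training

**Dynamics and Rewards.** The Blue and Red teams have $N_1$ and $N_2$ agents, finite state spaces $\mathcal X,\mathcal Y$, and finite action spaces $\mathcal U,\mathcal V$. Put $N=\min\{N_1,N_2\}$. Initial states are drawn independently from $\mu_0$ and $\nu_0$. Let $\hat\eta_t=(\mathcal M_t,\mathcal N_t)$ be the pair of empirical state distributions. Given the states and actions, agents move independently with kernels $f_t(\cdot|x,u,\hat\eta_t)$ and $g_t(\cdot|y,v,\hat\eta_t)$. Blue maximizes $\mathbb E\sum_{t=1}^T r_t(\hat\eta_t)$, and Red minimizes it.

**Assumption 1 (Smooth Model).** The kernels and rewards are restrictions of $C^2$ functions of the two distributions.

**Optimization Objective.** A pair $\theta=(\pi,\sigma)$ of identical local policies $\pi_t(u|x)$ and $\sigma_t(v|y)$ generates deterministic mean fields $\eta_t=(\mu_t,\nu_t)$ through
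$$\mu_{t+1}=\sum_{x,u}\mu_t(x)\pi_t(u|x)f_t(\cdot|x,u,\eta_t),$$
and similarly for Red. The payoff and the *exploitability* are
$$J(\pi,\sigma)=\sum_{t=1}^T r_t(\eta_t),\qquad G(\pi,\sigma)=\max_{\pi'}J(\pi',\sigma)-\min_{\sigma'}J(\pi,\sigma').$$

**Assumption 2 (Exploration).** There is $\underline\mu>0$ such that, for each $t<T$, every state of either team is either unreachable at time $t$ or has mean-field mass at least $\underline\mu$ under all local policies.

A *cell* $c$ is a reachable time–state pair of one team, with $t<T$. We write $\theta_c$ for its action distribution. The *score* $q_c(\theta)(u)$ is the derivative of that team's payoff, $J$ or $-J$, when $\theta_c$ moves in the direction $e_u-\theta_c$.

**Clipped Update.** Each iteration simulates $B$ independent episodes. In episode $k$, all Blue agents at time $t$ receive the centered advantage
$$A_k=R_k-\frac1B\sum_{l=1}^B R_l,\qquad R_k=\sum_{t'>t}r_{t'}(\hat\eta_{k,t'})-V_t(\hat\eta_{k,t}).$$
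The critic $V_t$ is fixed before the batch is drawn. It need not be accurate, but its Lipschitz constant is bounded throughout training. Red uses the negated rewards.

Consider a cell with old distribution $p=\theta_c$. Let $m_k(u)$ count the agents in that cell who take action $u$ in episode $k$, and let $m_k=\sum_u m_k(u)$. The new distribution maximizes
$$L(p')=\frac1B\sum_{k,u}m_k(u)\min\Big\{\rho_uA_k,\ \operatorname{clip}_{[1-\epsilon^-,\,1+\epsilon^+]}(\rho_u)A_k\Big\},\qquad \rho_u=\frac{p'(u)}{p(u)}.\tag{1}$$
All cells of both teams are updated simultaneously. Ties are broken by any measurable rule, except that $p$ is kept if all $A_k$ vanish. Dividing the advantages by their standard deviation does not change the maximizers.

We parameterize the clip range by
$$\epsilon^-=h\alpha_c\in(0,1),\qquad \tau=\frac{\epsilon^-}{\epsilon^-+\epsilon^+}\in[0,\tfrac12].$$
Here $h$ is a step size, and $\alpha_c=\alpha_t>0$ depends only on the stage of $c$. The symmetric clip has $\tau=1/2$. The value $\tau=0$ means that there is no upper clip.

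**Scope.** This model of MF-MAPPO maximizes (1) exactly, has no entropy bonus, and uses a tabular actor without mean-field input. The last restriction is vacuous in the games of Section 4 and asymptotically costs nothing in those of Section 5.

## 3 Mean-Field Limit of the Clipped Update

For an action distribution $p$, let $\mathcal B(p)$ be the set of probability vectors $b$ with $\tau b\le p$ coordinatewise.

**Theorem 1.** *Let $p$ be fully mixed, and let $A_1,\dots,A_B$ be any reals that sum to zero and are not all zero. Suppose that, for some $\bar m>0$,*
$$\tfrac34\,\bar m\,p(u)\le m_k(u)\le\tfrac54\,\bar m\,p(u)\qquad\text{for all }k,u.\tag{2}$$
*Then the maximizers of (1) are exactly*
$$p'=p+\epsilon^-(b-p),\qquad b\in\operatorname*{arg\,max}_{b'\in\mathcal B(p)}\langle\hat q,b'\rangle,\qquad \hat q(u)=\frac1B\sum_kA_k\Big(\frac{m_k(u)}{p(u)}-m_k\Big).\tag{3}$$

To find $b$, rank the actions by $\hat q$ and give each in turn the mass $p(u)/\tau$ until one unit is spent. Thus the best fraction $\tau$ of the population is multiplied by $1+\epsilon^+$, and the rest by $1-\epsilon^-$.

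For a fixed fully mixed policy, (2) holds with high probability once $N\gg\log B$. With one agent, the conclusion can fail: a rare action whose advantages are all negative can lose all its probability in one update.

The update (3) suggests the *truncation dynamics*
$$\dot\theta_c=\alpha_c(b_c-\theta_c),\qquad b_c\in\operatorname*{arg\,max}_{b\in\mathcal B(\theta_c)}\langle q_c(\theta),b\rangle.\tag{4}$$
A solution is a Lipschitz path $\theta(s)$ that satisfies (4) for almost every training time $s$.

**Theorem 2.** *Under Assumptions 1 and 2, fix a fully mixed initial pair $\theta^0$ and $S<\infty$. Place the $j$-th iterate at time $jh$ and interpolate linearly. Let*
$$h\to0,\qquad B\to\infty,\qquad N/\log(B/h)\to\infty,$$
*with $N_1/N_2$ bounded away from $0$ and $\infty$. The set of solutions of (4) on $[0,S]$ starting at $\theta^0$ is nonempty. The uniform distance from the interpolated iterates to this set tends to zero in probability.*

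Since $G$ is continuous, bounds for (4) transfer to the first $S/h$ iterates, with an error that vanishes in probability. We write $G(s)=G(\theta(s))$.

## 4 Exploitability of Clipped Self-Play

A *matrix game* has $T=1$ and $\alpha_0=1$. Each team starts in a single state, an agent's next state is its action, and $r_1=\mu^{\mathsf T}M\nu$ with all $|M_{uv}|\le1$.

**Cyclic Game.** Label the actions by $\mathbb Z_{2n}$, with the even labels belonging to Blue and the odd labels to Red. Action $k$ wins one unit against $k-1$, loses one against $k+1$, and ties otherwise. For $n=3$ this is RPS.

**Theorem 3.** *(a) In a matrix game with at most $n$ actions per team, every solution of (4) from a fully mixed pair $\theta^0$ satisfies*
$$\frac1S\int_0^SG(s)\,ds\le4n\tau+\frac{2+2\tau\Lambda}{S},\qquad \Lambda=\sum_{c,u}\log\frac1{\theta^0_c(u)}.$$

*(b) For every $\kappa>0$ there is $\delta_\kappa>0$ with the following property. Suppose that $n\ge2$, $n\tau\le\delta_\kappa$ and $\log n\le\delta_\kappa n^2\tau$. Then the cyclic game has a nonempty open set of fully mixed initial pairs from which the solution is unique and*
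$$G(s)\ge(4-\kappa)\,n\tau\qquad\text{for all }s\ge0.$$

The mechanism is a delay. An unused action decays at rate $1$, and the upper clip lets it recover at rate at most $1/\tau-1$. Until its probability reaches $\tau$, its team keeps reinforcing an outdated response. Each team can spend at most a fraction $n\tau$ of the long run in this way. The cyclic game uses almost all of that time, and does the largest possible harm during it.

Small games can also cycle.

**Proposition 1.** *(a) For every $\tau\in(0,1/2]$, some $2\times2$ game has a fully mixed periodic solution with $G\ge\tau^3/25$ at all times.*

*(b) In RPS with $\tau=1/2$, start both teams at $\frac13(1,1+a,1-a)$, where $0<a\le1/2$. The solution is unique and periodic, and $G\ge2a/3$ at all times.*

Thus the symmetric clip does not make the RPS equilibrium even locally attracting. This does not contradict the experiments of Jeloka et al. (2025), which use an entropy bonus and finitely many optimizer steps.

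Let $\mathcal E(n,\tau)$ be the supremum of $\limsup_{S\to\infty}S^{-1}\int_0^SG$ over the games and solutions in Theorem 3(a).

**Corollary 1.** *Along any sequence of pairs $(n,\tau)$ with $n\ge2$, we have $\mathcal E(n,\tau)\to0$ if and only if $n\tau\to0$. If $n\tau\to0$ and $n^2\tau/\log n\to\infty$, then $\mathcal E(n,\tau)=(4+o(1))\,n\tau$.*

## 5 Convergence without the Upper Clip

We now take *independent dynamics*, meaning that the kernels do not depend on the distributions, and rewards that are concave in $\mu$ and convex in $\nu$. Jeloka et al. (2025) show that such games have a value. The payoff need not be concave in $\pi$, because early decisions change the weights of later ones. Wider clip ranges at later stages compensate for this.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, the dynamics are independent, and the rewards are concave–convex. Set $\alpha_t=(1+4/\underline\mu)^t$. There is a constant $C$, depending only on the game and $\underline\mu$, such that every solution of (4) from a fully mixed pair satisfies*
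$$\limsup_{S\to\infty}\frac1S\int_0^SG(s)\,ds\le C\tau.$$
*If $\tau=0$, then $G(s)\le Ce^{-s/2}$ for all $s\ge0$.*

**Corollary 2.** *In this setting, let $\tau=0$. Fix a fully mixed initial pair, positive lower and upper bounds on $N_1/N_2$, and $\delta>0$. There are $h,B,K,N_0$ such that, for all $N\ge N_0$, the $K$-th iterate has $G\le\delta$ with probability at least $1-\delta$.*

*If a pair with $G\le\delta$ is deployed with at least $\tilde N$ agents per team, neither team can gain more than $\delta+O(\tilde N^{-1/2})$ by deviating. Deviations may be non-identical and history-dependent.*

Assumption 2 can always be arranged here. Let the simulator replace each action by a uniform one with probability $\zeta$. Every reachable state then has mass bounded below, while $J$ and $G$ change uniformly by $O(\zeta)$. The result therefore covers every smooth game in this class, including the constrained RPS game of Jeloka et al. (2025).

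## 6 Conclusion

In large teams, the clipped update selects actions by rank, and the asymmetry of the clip range controls its long-run exploitability. The symmetric clip cycles in RPS, whereas the lower clip alone gives last-iterate convergence in concave–convex games.

Three questions remain open. We have not determined the order of $\mathcal E(n,\tau)$ below the range of Theorem 3(b). We do not know whether the stage-dependent ranges in Theorem 4, which grow exponentially with the horizon, are necessary. Finally, Corollary 2 gives no explicit dependence of the number of episodes on $\delta$.

## A Proof of Theorem 1

*Proof.* Write $A^\pm=\max\{\pm A,0\}$ and
$$W^\pm(u)=\frac1B\sum_kA_k^\pm\,\frac{m_k(u)}{p(u)}.$$
The advantages sum to zero, so we may rescale them to make $\frac{\bar m}B\sum_kA_k^+=\frac{\bar m}B\sum_kA_k^-=1$. Then $W^\pm(u)\in[3/4,5/4]$ by (2). Separating the two signs in (1) gives
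$$L(p')=\sum_u\Big[W^+(u)\min\{p'(u),(1+\epsilon^+)p(u)\}-W^-(u)\max\{p'(u),(1-\epsilon^-)p(u)\}\Big].$$
As a function of $p'(u)$, the $u$-th summand has slope

- $W^+(u)\ge3/4$ below the clip range;
- $W^+(u)-W^-(u)\in[-1/2,1/2]$ inside it;
- $-W^-(u)\le-3/4$ above it.

If $p'(u)$ is below its range, some $v$ has $p'(v)>p(v)$. Moving a little mass from $v$ to $u$ increases $L$ at rate at least $1/4$. If $p'(u)$ is above its range, the same is true of moving mass from $u$ to some $v$ with $p'(v)<p(v)$.

Hence every maximizer has all its ratios in the clip range. Such distributions are exactly $p+\epsilon^-(b-p)$ with $b\in\mathcal B(p)$. On this set, $L(p')=\langle W^+-W^-,p'\rangle$, and $W^+-W^-$ differs from $\hat q$ by a constant vector. ∎

## B Proof of Theorem 2

*Sketch of Proof.* Action counts fluctuate on the scale $\sqrt N$ and returns on the scale $1/\sqrt N$. Their product $\hat q$ therefore estimates the score with variance bounded uniformly in $N$. A compactness argument then passes from (3) to (4).

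**Lemma 1.** *Suppose that all action probabilities are at least $p_0>0$. There is $C$, independent of $N$, $B$ and the policy, such that (2) holds in every cell with probability at least $1-CBe^{-N/C}$, and*
$$\mathbb E\max_{c,u}|\hat q_c(u)-q_c(u)|\le C(B^{-1/2}+N^{-1/2}).$$

*Proof.* In one episode, let $\mathcal F_t$ be generated by the states up to time $t$ and the actions before time $t$. Write the mean-field recursion as $\eta_{t+1}=F_t(\eta_t)$. The maps $F_t$ have $C^2$ bounds that are uniform in the policy.

Given $\mathcal F_t$, each coordinate of $\hat\eta_{t+1}$ is an average of independent indicators, and $\mathbb E[\hat\eta_{t+1}|\mathcal F_t]=F_t(\hat\eta_t)$. Hoeffding's inequality and induction on $t$ give
$$\mathbb P(|\hat\eta_t-\eta_t|>a)\le Ce^{-Na^2/C}.$$
For a Blue cell $c=(t,x)$, the same bound holds for $m(u)/N_1-\mu_t(x)\theta_c(u)$. Red is symmetric. A union bound proves the first claim, with $\bar m=N_1\mu_t(x)$. The tail bound also shows that $\hat\eta_t-\eta_t$ and $R-\mathbb ER$ have $L^4$ norm $O(N^{-1/2})$.

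Fix $c=(t,x)$ and $u$, and put
$$\chi=\frac{m(u)}{\theta_c(u)}-m=\sum_{i:\,X_{i,t}=x}\Big(\frac{\mathbf 1\{U_{i,t}=u\}}{\theta_c(u)}-1\Big).$$
Given $\mathcal F_t$, the summands are independent, bounded and centered. Hence $\mathbb E[\chi|\mathcal F_t]=0$ and $\|\chi\|_4=O(\sqrt N)$. Conditional independence also gives $\mathbb E[\chi\mathcal N_{t+1}|\mathcal F_t]=0$ and
$$\mathbb E[\chi\mathcal M_{t+1}|\mathcal F_t]=\mathcal M_t(x)\sum_{u'}\big(\mathbf 1\{u'=u\}-\theta_c(u')\big)f_t(\cdot|x,u',\hat\eta_t).$$
So $\mathbb E[\chi\hat\eta_{t+1}]$ is within $O(N^{-1/2})$ of the derivative of $\eta_{t+1}$ in the direction that defines $q_c(u)$.

For $t'>t$ and any $C^2$ map $F$, Taylor's formula and $\mathbb E\chi=0$ yield
$$\mathbb E[\chi F(\hat\eta_{t'})]=\nabla F(\eta_{t'})\,\mathbb E[\chi\hat\eta_{t'}]+O\big(\|\chi\|_2\|\hat\eta_{t'}-\eta_{t'}\|_4^2\big).$$
The remainder is $O(N^{-1/2})$. Apply this to $F_{t'}$ and $r_{t'}$, using $\mathbb E[\chi\hat\eta_{t'+1}]=\mathbb E[\chi F_{t'}(\hat\eta_{t'})]$. The critic term is $\mathcal F_t$-measurable and contributes zero. By the chain rule,
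$$\mathbb E[\chi R]=q_c(u)+O(N^{-1/2}).$$

Finally, with bars denoting batch means,
$$\hat q_c(u)=\frac1B\sum_k\chi_k(R_k-\mathbb ER)-\bar\chi\,(\bar R-\mathbb ER).$$
The first term has mean $\mathbb E[\chi R]$ and variance $O(1/B)$. The second has $L^1$ norm $O(1/B)$ by Cauchy–Schwarz. ∎

*Proof of Theorem 2.* **Step 1.** Modify the algorithm so that it uses (3) from the first failure of (2) onward. By Theorem 1, all updates of the modified process have the form (3). This includes batches with zero advantages, where $\hat q=0$ and $b=p$.

For small $h$, its probabilities up to time $S$ are at least $p_0=e^{-2(S+1)\max_t\alpha_t}\min\theta^0$. By Lemma 1, it differs from the original process with probability at most $C(S/h+1)Be^{-N/C}\to0$. Its accumulated error
$$e=h\sum_{j\le S/h}\max_{c,u}|\hat q_c^{\,j}(u)-q_c(\theta^j)(u)|$$
satisfies $\mathbb Ee\to0$.

**Step 2.** It remains to show that any deterministic sequence of such paths with $h\to0$ and $e\to0$ has a subsequence converging uniformly to a solution. Taking $\hat q=q$ then also proves existence.

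The paths are uniformly Lipschitz. Along a subsequence they converge uniformly to some $\theta$, and the step functions $b_c$ converge weakly in $L^2$. Linear relations pass to the limit. Hence $\dot\theta_c=\alpha_c(b_c-\theta_c)$ and $b_c\in\mathcal B(\theta_c)$ almost everywhere.

Let $\Sigma(p,q)=\max_{b\in\mathcal B(p)}\langle q,b\rangle$. This function is continuous. It equals $\max q$ if $\tau=0$, and otherwise linear programming duality gives
$$\Sigma(p,q)=\min_{\min q\le\lambda\le\max q}\Big\{\lambda+\tau^{-1}\sum_up(u)(q(u)-\lambda)^+\Big\}.$$
An update that is optimal for $\hat q$ is $2\|\hat q-q\|_\infty$-optimal for $q$. Passing to the limit,
$$\int_0^S\big[\Sigma(\theta_c,q_c(\theta))-\langle q_c(\theta),b_c\rangle\big]ds\le\lim 2e=0.$$
The integrand is nonnegative, so it vanishes almost everywhere. This is (4). ∎

## C Proof of Theorem 3

*Sketch of Proof.* Exploitability decays whenever both teams move toward best responses, and a logarithmic potential bounds the remaining time. For the lower bound, we construct a pulse of probability that travels around the cycle forever.

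### C.1 Upper Bound

Call a cell *blocked* at time $s$ if $b_c(s)$ does not maximize $\langle q_c,\cdot\rangle$ over the whole simplex.

**Lemma 2.** *During $[0,S]$, a cell with $n_c$ actions is blocked for total time at most*
$$\tau\Big(n_cS+\alpha_c^{-1}\sum_u\log\frac1{\theta_c^0(u)}\Big).$$

*Proof.* Blocking is impossible if $\tau=0$. Let $\tau>0$. At a blocked time, a best action $u$ has $b_c(u)=\theta_c(u)/\tau$, since otherwise mass could be moved to it from a worse action. Probabilities stay positive because $\dot\theta_c\ge-\alpha_c\theta_c$. Therefore
$$\frac d{ds}\sum_u\log\theta_c(u)=\alpha_c\Big(\sum_u\frac{b_c(u)}{\theta_c(u)}-n_c\Big)\ge\alpha_c\big(\tau^{-1}\mathbf 1_{\text{blocked}}-n_c\big).$$
Integrate, and use $\sum_u\log\theta_c(u)\le0$. ∎

We also use the *envelope rule*. Let $H(s)=\max_\beta\Phi(\theta(s),\beta)$, where $\Phi$ is $C^1$ and $\beta$ ranges over a compact set. Then $H$ is Lipschitz. Wherever $H$ and $\theta$ are differentiable, $\dot H$ can be computed with any maximizer $\beta$ held fixed. Indeed, $H-\Phi(\theta(\cdot),\beta)$ is nonnegative and vanishes at that time.

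*Proof of (a).* We have $G=\max_{\beta,\beta'}(\beta^{\mathsf T}M\sigma-\pi^{\mathsf T}M\beta')$, with $\dot\pi=b-\pi$ and $\dot\sigma=b'-\sigma$. For any best responses $\beta,\beta'$, the envelope rule gives
$$\dot G=-G+\beta^{\mathsf T}Mb'-b^{\mathsf T}M\beta'.$$
If neither team is blocked, choose $\beta=b$ and $\beta'=b'$ to get $\dot G=-G$. Otherwise $\dot G\le-G+2$. Integrating and applying Lemma 2 to both teams gives $\int_0^SG\le2+2\tau(2nS+\Lambda)$. ∎

### C.2 Lower Bound

*Proof of (b).* Let $z_k$ be the probability of action $k\in\mathbb Z_{2n}$. Its payoff to its own team is $w_k=z_{k-1}-z_{k+1}$. The dynamics are $\dot z_k=b_k-z_k$, where each team fills $b$ in decreasing order of $w$. Also,
$$G=\max_{k\text{ even}}w_k+\max_{k\text{ odd}}w_k.$$
The shift $k\mapsto k+1$ preserves both the dynamics and $G$.

Set
$$D=\tfrac43n\tau,\qquad \gamma=\min\{\kappa/8,1/10\},\qquad I=[(1-\gamma)D,(1+\gamma)D].$$
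Below, $o(\cdot)$ refers to $\delta_\kappa\to0$ and is uniform in all other quantities. The hypotheses give $\log n/n\le\delta_\kappa^2$, $\tau\ge n^{-2}$ and $nD\ge\log n/\delta_\kappa$. Hence, for small $\delta_\kappa$,
$$1/n=o(1),\qquad D=o(1),\qquad \tau\log n=o(D^2),\qquad e^{-nD}<\tau.\tag{5}$$

Call a state a *pulse at $0$* if $z_0=\tau$, $w_0>w_{-2}$, and
$$z_{-1}=1-e^{-d_1}+\xi_1,\qquad z_{-j}=e^{-a_{j-2}}\big(1-e^{-d_{j-1}-d_j}+\xi_j\big)\quad(2\le j\le2n-1),\tag{6}$$
for some $d_j\in I$ and $\xi_j\in[-\tau,\tau]$ with $\xi_1\ge0$. Here $a_j=d_1+\dots+d_j$ and $a_0=0$. Pulses at other positions are defined by shifting. We show that a pulse at $0$ becomes a pulse at $1$ after a time $d\in I$.

**Step 1: a candidate motion.** Start from a pulse at $0$. Since $1\equiv-(2n-1)$ and $2\equiv-(2n-2)$, (5) and (6) give $z_1(0),z_2(0)<\tau$.

Let Blue use $b_0=1$ throughout. Then $z_0(s)=1-e^{-s}+\tau e^{-s}$, and its other actions decay at rate $1$. Consequently,
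$$e^s(w_1-w_{-1})=2(e^s-1)+2\tau-z_{-2}(0)-z_2(0).$$
This function is strictly increasing and initially negative. With $\bar d=(d_1+d_2)/2\in I$, it vanishes at
$$s_1=\log\Big(1+\tfrac12(1-e^{-2\bar d})+O(\tau)\Big)=\bar d-\tfrac32\bar d^{\,2}+o(D^2).$$

Let Red use $b_{-1}=1$ before $s_1$. Afterwards, let it use $b_1=z_1/\tau$ and $b_{-1}=1-b_1$, until the time $d$ at which $z_1=\tau$. In this second phase, $z_1$ grows exponentially at rate $1/\tau-1$.

By (6), $z_1(s_1)$ is within a constant factor of $De^{-a_{2n-3}}$, and $D/\tau=4n/3$. Putting $\tilde d=a_{2n-3}/(2n-3)\in I$, we obtain
$$d-s_1=\frac{\tau}{1-\tau}\big(a_{2n-3}+O(\log n)\big)=\tfrac32D\tilde d+o(D^2).$$
Thus
$$d=\bar d-\tfrac32\bar d^{\,2}+\tfrac32D\tilde d+o(D^2).$$
The main part is increasing in $\bar d$ and $\tilde d$. At $\bar d=\tilde d=(1\pm\gamma)D$, it equals
$$(1\pm\gamma)D\mp\tfrac32\gamma(1\pm\gamma)D^2.$$
Hence $d\in I$ when $\delta_\kappa$ is small. Both $s_1$ and $d$ equal $\bar d+o(D)$.

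**Step 2: the rankings.** On $[0,d]$, we have $z_1\le\tau$, and the sum $z_{-1}+z_1$ receives inflow $1$. Up to errors $o(D)$,
$$z_0=s,\quad z_{-1}=d_1+s,\quad z_{-2}=d_1+d_2,\quad z_{-3}=d_2+d_3,\quad z_1=z_2=0.$$
Therefore
$$w_0=d_1+s+o(D),\qquad w_{-1}=d_1+d_2-s+o(D).\tag{7}$$
Both are at least $0.9D-o(D)$.

For $3\le j\le2n-3$, both terms of $w_{-j}=z_{-j-1}-z_{-j+1}$ simply decay. By (6),
$$w_{-j}\le e^{-s-a_{j-3}}\big(2.2D-1.8D+o(D)\big)\le0.4D+o(D).$$
For $j=2n-2$, we have $w_{-j}\le z_1\le\tau$.

It remains to compare actions $0$ and $-2$. The difference $w_0-w_{-2}=2z_{-1}-z_{-3}-z_1$ is initially positive, and $e^s$ times it increases on $[0,s_1]$. On $[s_1,d]$, it equals
$$2d_1+2s-d_2-d_3+o(D)\ge1.4D-o(D).$$

So action $0$ is strictly best for Blue throughout. For Red, action $-1$ is strictly best before $s_1$. After $s_1$, action $1$ is strictly best and $-1$ is strictly second. Since $z_0\ge\tau$ and $z_{-1}>\tau$, the candidate solves (4).

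It is the only solution. Suppose that another solution agrees with it up to some time before $d$. Just after that time, action $0$ remains strictly best, so $\dot z_0=\min\{1,z_0/\tau\}-z_0\ge0$ and $b_0=1$. This determines Blue's motion, hence Red's rankings, and hence Red's motion.

**Step 3: the next pulse.** At time $d$, we have $z_1=\tau$ and $w_1>w_{-1}$. Moreover,
$$z_0(d)=1-e^{-d}+\tau e^{-d},\qquad z_{-1}(d)=1-e^{-d-d_1}+\big[e^{-d}(\xi_1+z_1(0))-\tau\big].$$
The bracket lies in $[-\tau,\tau]$. All remaining coordinates have been multiplied by $e^{-d}$. This is a pulse at $1$, with $d'_1=d$, $d'_{j+1}=d_j$, and $\xi'_{j+1}=\xi_j$ for $j\ge2$.

The construction therefore repeats forever. By (7), at all times
$$G\ge3(1-\gamma)D-o(D)=4(1-\gamma-o(1))\,n\tau>(4-\kappa)\,n\tau.$$

**Step 4: an open set of initial pairs.** In (6), take all $d_j=D$ and
$$\xi_1=e^{-(2n-1)D},\qquad \xi_2=e^{-(2n-2)D}-\tau,\qquad \xi_j=0\quad(j\ge3).$$
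Each team's probabilities are positive and telescope to $1$. Also,
$$w_0-w_{-2}=2-3e^{-D}+e^{-3D}+O(\tau)=3D^2+o(D^2)>0.$$
So this state is a pulse. By (5), every $\xi_j$ is interior to its allowed range. Every nearby state with $z_0=\tau$ is therefore a pulse as well.

Near this state, Red's best action is $-1$. Blue's best two actions are $0$ and $-2$, in that order, since $w_{-2}=D+o(D)$. These rankings are strict. From any sufficiently close state with $z_0<\tau$, the solution is thus unique, and $z_0$ grows at rate $1/\tau-1$ until a nearby pulse is reached. The strict bound on $G$ holds in the meantime by continuity. These states form the required open set. ∎

## D Proof of Proposition 1 and Corollary 1

*Proof of Proposition 1(a).* Let $x$ and $y$ be the probabilities of the two teams' first actions. Take $J=-(x-p)(y-p)$ with $p=\tau/3$. Put $\xi=\log(x/p)$, $\omega=\log(y/p)$ and $\lambda=1/\tau-1\ge1$. While $x,y\le\tau$, (4) reads
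$$\dot\xi=\begin{cases}\lambda,&\omega<0,\\-1,&\omega>0,\end{cases}\qquad\qquad \dot\omega=\begin{cases}\lambda,&\xi>0,\\-1,&\xi<0.\end{cases}$$
The quadrilateral $\lambda\xi^++\xi^-+\omega^++\lambda\omega^-=1$ is a periodic orbit of this system. On it, $|\xi|,|\omega|\le1$, so $x,y\le ep<\tau$ as required. Also $|\xi|+|\omega|\ge1/\lambda\ge\tau$. Hence
$$G\ge p\,(|x-p|+|y-p|)\ge p^2(|\xi|+|\omega|)/e\ge\tau^3/25.\qquad∎$$

*Proof of Proposition 1(b).* Index the actions modulo $3$, and let both teams use $x$. The payoffs $w_k=x_{k-1}-x_{k+1}$ satisfy $w_k-w_{k+1}=3x_{k-1}-1$. If the best and worst actions each have probability at most $1/2$, the best grows at rate $1$ and the worst decays at rate $1$. The motion has two phases, each with its clock started at zero.

1. The ranking is $w_2>w_1>w_0$, with $3x_0=e^{-s}$ and $3x_2=(1-a)e^s$. This phase ends at $\frac13(1-a,1+a,1)$.
2. The ranking is $w_2>w_0>w_1$, with $3x_1=(1+a)e^{-s}$ and $3x_2=e^s$. This phase ends at $\frac13(1-a,1,1+a)$.

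The endpoint is a cyclic shift of the initial point, so the orbit is periodic. Each tie is broken by the motion of the opponent's third action, which is strictly best or strictly worst. The solution is therefore unique.

In both phases, $G=2(x_1-x_0)$. In the first, $3(x_1-x_0)$ is concave with endpoint values $a$ and $2a$. In the second, it decreases from $2a$ to $a$. Thus $G\ge2a/3$. ∎

*Proof of Corollary 1.* Sufficiency and the asymptotic formula follow from Theorem 3. For necessity, suppose that $n\tau\ge\vartheta$ along a subsequence, where $0<\vartheta\le\delta_1$. If $\tau$ does not tend to zero along it, apply Proposition 1(a). Otherwise, put $n'=\lfloor\vartheta/\tau\rfloor\le n$. Then $n'\to\infty$ and $n'\tau\to\vartheta$. Theorem 3(b), with $\kappa=1$ and $n'$ actions, gives $\liminf\mathcal E(n,\tau)\ge3\vartheta$ along the subsequence. ∎

## E Proof of Theorem 4 and Corollary 2

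*Sketch of Proof.* We differentiate a weighted sum of the best scores. The interaction between the teams cancels because the game is zero-sum. The choice of $\alpha_t$ absorbs the interaction between stages.

*Proof of Theorem 4.* Define
$$H(\theta)=\sum_c\alpha_c\max_uq_c(u),$$
where the sum runs over the cells of both teams.

**Step 1: $H$ controls $G$.** Fix $\theta$ and put $\ell_t=\nabla_\mu r_t(\eta_t)$. Let $\mathsf a_c(u)$ be the advantage function of $\pi$ in the single-agent decision process with kernels $f_t$ and state rewards $\ell_t$. The performance difference identity (Kakade and Langford, 2002) states that any $\pi'$ with mean field $\mu'$ satisfies
$$\sum_t\langle\ell_t,\mu'_t-\mu_t\rangle=\sum_{c=(t,x)}\mu'_t(x)\langle\pi'_c,\mathsf a_c\rangle.\tag{8}$$
In particular, $q_c=\mu_t(x)\mathsf a_c$. Put $\Gamma_c=\max_u\mathsf a_c(u)\ge0$.

By concavity, (8) bounds $J(\pi',\sigma)-J(\pi,\sigma)$ from above. This difference is therefore at most the sum of $\Gamma_c$ over Blue's cells. Adding the corresponding bound for Red and using $\alpha_c\ge1$ gives $G\le H/\underline\mu$.

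**Step 2: the derivative of $H$.** For a policy pair $\beta$, let $v$ and $v'$ be the Blue and Red parts of $(\alpha_c(\beta_c-\theta_c))_c$. Then
$$H=\max_\beta\big(\partial_\pi J[v]-\partial_\sigma J[v']\big).$$
When no cell is blocked, $\beta=b$ is a maximizer and $(v,v')=\dot\theta$. The mixed derivatives cancel in the envelope rule, leaving
$$\dot H=\partial^2_{\pi\pi}J[v,v]-\partial^2_{\sigma\sigma}J[v',v']-\sum_c\alpha_c^2\max_uq_c(u).\tag{9}$$

**Step 3: the second derivatives.** Let $\mu^\lambda$ be the mean field of $\pi+\lambda v$, for small $\lambda\ge0$. Concavity and (8) give
$$J(\pi+\lambda v,\sigma)-J(\pi,\sigma)\le\lambda\sum_{c=(t,x)}\alpha_t\,\mu_t^\lambda(x)\,\Gamma_c.$$
The two sides agree to first order at $\lambda=0$, so their second derivatives there satisfy the same inequality.

The mass $\mu_t(x)$ is affine in the policy of each earlier stage and takes values in $[0,1]$. Hence
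$$\partial_\lambda\mu_t^\lambda(x)\big|_{\lambda=0}\le\sum_{t'<t}\alpha_{t'}\le\tfrac14\alpha_t\underline\mu\le\tfrac14\alpha_t\mu_t(x).$$
It follows that
$$\partial^2_{\pi\pi}J[v,v]\le\tfrac12\sum_{c\text{ Blue}}\alpha_c^2\max_uq_c(u).$$
The same argument bounds $-\partial^2_{\sigma\sigma}J[v',v']$. By (9), $\dot H\le-H/2$ when no cell is blocked.

Since $J$ is $C^2$ and $\dot\theta$ is bounded independently of $\tau$, both $H$ and $|\dot H|$ are bounded. Thus, almost everywhere,
$$\dot H\le-\tfrac12H+C\,\mathbf 1\{\text{some cell is blocked}\}.$$
Integration and Lemma 2 give the average bound. If $\tau=0$, no cell is ever blocked, and $H(s)\le H(0)e^{-s/2}$. ∎

*Proof of Corollary 2.* Choose an integer $S$ with $Ce^{-S/2}\le\delta/2$. Consider $h=1/i$, $B=i$ and $K=Si$ for large integers $i$. If none of these choices admitted an $N_0$, we could choose for each $i$ a failing instance with $N\ge i$. This sequence would contradict Theorems 2 and 4.

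For deployment, let Blue use $\pi$ and let Red use any strategy. The Blue agents are independent and unaffected by Red, so $\mathbb E|\mathcal M_t-\mu_t|=O(\tilde N^{-1/2})$. Red's expected state–action frequencies satisfy the linear flow equations of $g_t$. Normalizing them in each state gives a local policy $\sigma'$ with mean field $\mathbb E\mathcal N_t$. Lipschitz continuity and Jensen's inequality yield
$$\mathbb E\sum_tr_t(\mathcal M_t,\mathcal N_t)\ge J(\pi,\sigma')-O(\tilde N^{-1/2})\ge J(\pi,\sigma)-\delta-O(\tilde N^{-1/2}).$$
Without a deviation, the expected payoff is $J(\pi,\sigma)+O(\tilde N^{-1/2})$. Deviations by Blue are handled symmetrically. ∎
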